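# Asymptotic Exactness of the Block Formulation for Disjoint Perfect Matchings with a Common Metric Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the strength of the block formulation of the Disjoint Perfect Matchings Problem, which asks for $k$ edge-disjoint perfect matchings of minimum total cost in a complete graph. When all blocks have the same metric cost, we prove that the inequalities of the single blocks and the disjointness constraints determine the optimum within a factor $1+O(k^{-1/4})$, uniformly in the number of nodes. A randomized polynomial algorithm attains this factor in expectation. For $k\ge2$, the factor cannot be lowered below $1+1/(6k-3)$. For the same costs we also give a deterministic 2-approximation for every $k$. Without the triangle inequality, or with different metrics on the blocks, the formulation guarantees no finite factor.

*Key words:* Integer programming; Block structured problems; Perfect matchings; Integrality gap

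## 1. Introduction

Felici and Gentile [6] asked when the facets of a single block remain facets after several blocks are tied together by disjointness constraints. The purpose is to build strong formulations from polyhedra that are already understood. The facet property, however, does not say how good the resulting bound is. In this paper we answer that question for the first of their applications, with a common metric cost and many blocks.

Let $(V,E)$ be the complete graph on an even number $n$ of nodes, let $1\le k\le n-1$, and let $Q$ be the perfect matching polytope [4]. Unless stated otherwise, the cost $d\ge0$ is a *metric*: it satisfies the triangle inequality, and zero distances are allowed. The block formulation is

$$
\min\Big\{\sum_{i=1}^k dx^i \;:\; x^i\in Q \ \ \forall\, i,\quad x^1_e+\dots+x^k_e\le 1\ \ \forall\, e\in E\Big\}. \tag{1}
$$

Let $z_{LP}$ be its value and $z_{IP}$ its value over integer points. Computing $z_{IP}$ is NP-hard for every fixed $k\ge 3$. Our main result, Theorem 2.4, gives

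$$
z_{IP}\le \big(1+O(k^{-1/4})\big)\,z_{LP}
$$

by a randomized polynomial rounding. All constants hidden in $O(\cdot)$ are absolute. Thus, for these costs, all further valid inequalities together can raise the bound only by a vanishing fraction.

Section 2 contains the rounding theorems. Section 3 gives their algorithmic consequences, compares them with earlier work, and shows that the hypotheses on the costs are needed. The next example shows that an error term is unavoidable.

**Example 1.1.** Let $k\ge2$, and let $\Theta$ be the graph formed by three paths $A\,u_j\,v_j\,B$, $j=1,2,3$, with unit edges. Take its shortest path metric, and replace each of $A$ and $B$ by an odd number, at least $k+1$, of nodes at mutual distance zero.

Route the edges of a perfect matching along shortest paths of $\Theta$. The edges used an odd number of times form a subgraph $J$ with all degrees odd. On each of the three paths, $J$ has either the middle edge or the two outer edges, and the second case occurs once or three times. So $|J|\in\{4,6\}$, and the cost of the matching exceeds $|J|$ by a nonnegative even number. A matching of cost less than 6 therefore has cost 4 and contains two of the three edges $u_jv_j$. Hence $z_{IP}\ge 6k-2$.

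Now give weight $1/2$ to one matching of cost 4 for each pair of the edges $u_jv_j$. Give weight $k-3/2$ to a matching of cost 6 that sends all $u_j$ into $A$ and all $v_j$ into $B$. Averaging the weighted sum over the permutations of $A$ and of $B$, we get $x\le 1$ with $x/k\in Q$ and $dx=6k-3$. Therefore $z_{IP}/z_{LP}\ge 1+1/(6k-3)$.

## 2. Rounding theorems

A solution must consist of perfect matchings, and it must use distinct edges. We keep these two requirements apart and pay for the distance between them.

**Definition 2.1.** *An* item *is an object with two ends, each of which has a* position *in $V$. Its* length *is the distance between the two positions. A* layout *consists of $k$ families of $n/2$ items such that, in each family, every node is the position of exactly one end.*

*A* seat *for an item is an edge $ab\in E$ whose endnodes are assigned to the two ends as their* seat nodes. *If the corresponding positions are $u$ and $v$, the* price *of the item is $d(ua)+d(ab)+d(bv)$.*

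Note that each family of a layout describes a perfect matching, but these matchings need not be disjoint. The first theorem uses a switching between two nodes, of the kind found in the theory of graph decompositions [1], [9].

**Theorem 2.1.** *If all items of a layout are seated on distinct edges, then one can find in polynomial time $k$ disjoint perfect matchings whose cost is at most the total price.*

*Proof.* Call an end *settled* if its position is its seat node. If all ends are settled, the seats give the required matchings. Otherwise, let $\alpha_0$ be an end with position $u$ and seat node $a\ne u$. We settle it without unsettling any end and without raising the total price.

Let $\pi$ be the transposition of $u$ and $a$. In each family, call the two ends positioned at $u$ and $a$ *partners*. Suppose an end has seat $f$ and seat node $s\in\{u,a\}$, and $\pi(f)$ is also a seat. Its *twin* is then the end with seat $\pi(f)$ and seat node $\pi(s)$. In particular, the two ends seated on $ua$ are twins. Both relations are matchings on the set of ends.

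Let $\alpha_1$ be the partner of $\alpha_0$, let $\alpha_2$ be the twin of $\alpha_1$, and continue alternately. Stop at the first $\alpha_j$, $j\ge1$, that is unsettled, or that has odd index and no twin. Terms of odd index have position $a$, and terms of positive even index have seat node $u$. So $\alpha_0$ does not recur, and the sequence is a simple path.

Exchange the positions in each pair of partners on the path, and the seats in each pair of twins on the path. (Twins seated on $ua$ just exchange their seat nodes.) If $\alpha_j$ is settled, replace its seat $ay$ by the unused edge $uy$.

We again have a layout with distinct seats. The end $\alpha_0$ is now settled, which saves $d(ua)$, and the intermediate ends remain settled. If $\alpha_j$ was unsettled, the distance from its position to its seat node grows by at most $d(ua)$, and the set of seats is unchanged. If it was settled, it remains so, and one seat becomes longer by at most $d(ua)$. At most $kn$ such steps are needed. ∎

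The second theorem replaces items, which may be parallel, by the edges of a simple graph with nearly the same degrees. The use of a colour missing at two nodes is familiar in edge colouring (see e.g. [17]). Here the recolouring must also preserve parities, so that the matchings can be completed cheaply.

**Theorem 2.2.** *Let $A$ be a set of items of a layout, all positioned in $U\subseteq V$, and let $G$ be the edge set of a simple graph on $U$. Suppose that the items of $A$ and the edges of $G$ have length at most $L$, and put*

$$
\Phi=\sqrt k\,|U|+\sum_{v\in U}|\deg_A(v)-\deg_G(v)|.
$$

*Then one can find in polynomial time a layout consisting of:*

a) *the items outside $A$, with unchanged positions but possibly in other families;*

b) *one item positioned on each edge of a set $G'\subseteq G$, where $|G\setminus G'|=O(\Phi)$;*

c) *$O(\Phi)$ further items, called* patches, *positioned in $U$ and of total length $O(L\Phi)$.*

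*Proof.* Let $U'=\{v:\deg_G(v)\ge\sqrt k\}$. At most $\Phi$ items of $A$ have a position outside $U'$, and we keep them as patches. At most $\Phi$ edges of $G$ have an endnode outside $U'$, and we discard them. Let $A_1$ and $G_1$ be what remains, and put $\xi_v=\deg_{G_1}(v)-\deg_{A_1}(v)$. Then $\sum_v|\xi_v|\le5\Phi$.

Choose a maximal set of *hubs* in $U'$ with pairwise disjoint neighbourhoods in $G$. There are at most $|U|/\sqrt k$ hubs. Every $v\in U'$ has a hub $h(v)$ within distance $2L$, and we take $h(v)=v$ for hubs. Call *regions* the components of the graph on $V$ formed by $A_1$, $G_1$ and the pairs $v\,h(v)$.

Delete the items of $A_1$, and say that a family *misses* a node if it has no end there. Then

$$
\text{every family misses an even number of nodes in every region.} \tag{2}
$$

We insert edges of $G_1$ as new items, preserving (2). If some family misses both endnodes of an uninserted edge, we insert the edge in that family.

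When this is impossible, suppose that $uv_1$ and $uv_2$ are distinct uninserted edges, family $i$ misses $u$, and family $j$ misses both $v_1$ and $v_2$. The union of these two families consists of alternating cycles and paths. The extremities of the paths are the nodes missed by exactly one of the two families. They include $u,v_1,v_2$, and by (2) every region has an even number of them.

Pair the extremities arbitrarily in every region except that of $u$. Starting at $u$, follow a path, pass to the paired extremity, follow the next path, and continue until an extremity in the region of $u$ is reached. One of $v_1,v_2$, say $v_1$, is not this last extremity, and hence is not visited. Interchange the two families on the paths traversed. These paths have an even number of extremities in every region, so (2) still holds. Family $j$ now misses $u$ and $v_1$, and we insert $uv_1$.

When neither operation applies, let $m(v)$ be the number of families missing $v$. There are $m(v)+\xi_v$ uninserted edges at $v$. Hence $O(\Phi)$ uninserted edges have an endnode with $m(v)<\sqrt k$. If $m(u)>0$, the nodes joined to $u$ by uninserted edges are missed by pairwise disjoint sets of families, so at most $\sqrt k$ of them have $m(v)\ge\sqrt k$. Thus there are at most $\sqrt k|U|$ other uninserted edges. This proves (b), and it gives $\sum_v m(v)=O(\Phi)$.

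Finally, the hubs of each region can be connected by a tree with edges of length at most $5L$. Let $T_i$ be the set of nodes missed by family $i$. By (2), these trees and the pairs $v\,h(v)$, $v\in T_i$, contain a $T_i$-join. By the triangle inequality, a minimum perfect matching on $T_i$ costs at most $2L|T_i|+5L|U|/\sqrt k$. We add its edges to family $i$ as patches. Summing over $i$ gives (c). ∎

### 2.1. Clusters and random matchings

From now on we fix $x$ with $x\le1$ and $x/k\in Q$, and we put

$$
D=dx,\qquad R=k^{1/4}.
$$

We first group the nodes by a greedy rule from facility location [15]. Let $\rho_v$ be the least radius for which the ball $B(v)=\{u:d(uv)\le\rho_v\}$ has at least $k/2$ nodes. Since $x\le1$, the edges at $v$ of length at least $\rho_v$ carry $x$-weight at least $k/2$. Hence $\sum_v\rho_v\le4D/k$.

Scan the nodes by nondecreasing $\rho_v$, and make $v$ a *centre* unless an earlier centre lies within distance $2\rho_v$. The balls of the centres are disjoint. Assign the nodes of each such ball to its centre, and assign every other node $v$ to an earlier centre within distance $2\rho_v$. The nodes assigned to one centre form a *cluster*. Let $c_v$ be the centre of $v$, and put

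$$
r_v=\max\{d(vc_v),\rho_{c_v}\},\qquad w(uv)=\max\{r_u,\,r_v,\,d(c_uc_v)\}.
$$

In the cluster of a centre $c$, all nodes of $B(c)$ attain the minimum value of $r$, namely $\rho_c$.

We have $r_v\le2\rho_v$. This is clear unless $v\in B(c)$ for a centre $c$ with $\rho_v<\rho_c$. In that case a centre $c'$ earlier than $c$ lies within $2\rho_v$ of $v$. Then $2\rho_c<d(cc')\le\rho_c+2\rho_v$, so $r_v=\rho_c<2\rho_v$. Using also $w(uv)\le d(uv)+r_u+r_v$, we obtain

$$
\sum_v r_v\le 8D/k,\qquad d\le3w,\qquad wx\le9D. \tag{3}
$$

**Definition 2.2.** *The end $u$ of an edge $uv$ is* loose *if $w(uv)>Rr_u$. An edge is* long *if it has a loose end, and* short *otherwise.*

For each long edge we choose one loose end. If both ends are loose, they lie in different clusters, and we choose the one with the earlier centre. For a node $v$ and a cluster $C$, the *class* $K(v,C)$ consists of the long edges $uv$ whose chosen end $u$ is in $C$. Then

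$$
w \text{ is constant on each class, and each nonempty class has at least } k/2 \text{ edges.} \tag{4}
$$

Indeed, let $c$ be the centre of $C$ and let $uv\in K(v,C)$. As $w(uv)>r_u$, we have $w(uv)=\max\{r_v,d(cc_v)\}$, and $v\notin B(c)$. Every $u'\in B(c)$ has $r_{u'}\le r_u$. So $w(u'v)=w(uv)$, the end $u'$ is loose, and $v$ is loose in $u'v$ exactly when it is loose in $uv$. Thus $u'v\in K(v,C)$.

An arbitrary convex decomposition of $x/k$ may put all loose ends of a cluster into a few matchings of tiny weight. To spread them out, we let them move within the cluster.

**Definition 2.3.** *A* labelled matching *is a family of $n/2$ items with exactly one end positioned at each node, in which every item is a copy of an edge, called its* label. *Labels may repeat. The copy of an end $u$ is positioned in the cluster of $u$ if that end is loose, and at $u$ otherwise.*

The following proof adapts the merging scheme of swap rounding [2].

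**Theorem 2.3.** *One can sample in polynomial time a labelled matching such that:*

a) *the expected number of items labelled $e$ is $x_e/k$;*

b) *a node $v$ is the position of a loose end with probability $\frac1k\sum\{x_e: e \text{ has a loose end at } v\}$;*

c) *for every set $Z$ of loose ends of edges, all lying in one cluster, the number $X$ of copies of members of $Z$ satisfies $\operatorname{Var}X\le2\,\mathbb EX$.*

*Proof.* Write $x/k=\sum_{j=1}^p\lambda_j\chi^{M_j}$ as a convex combination of perfect matchings, which takes polynomial time [7]. Regard each $M_j$ as a labelled matching, and put $\Lambda_j=\lambda_1+\dots+\lambda_j$ and $N_1=M_1$. We obtain $N_j$ by merging $N_{j-1}$ and $M_j$.

In terms of positions, their union consists of alternating cycles, possibly of length two. Suppose that two loose ends of the same matching lie in one cluster and on one cycle, at even distance along it. Exchange their positions. This splits the cycle in two, and it changes neither the labels of that matching nor the set of positions of its loose ends. When no exchange remains, each cycle has at most two loose ends of each matching in each cluster.

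Now, independently on each cycle, keep the items of $N_{j-1}$ with probability $\Lambda_{j-1}/\Lambda_j$, and those of $M_j$ otherwise. This defines $N_j$. We return $N_p$, for which (a) and (b) follow by linearity.

For (c), the variables $Y_j=\Lambda_jX(N_j)+\sum_{i>j}\lambda_iX(M_i)$ form a martingale from $\mathbb EX$ to $X$. In the $j$-th merge, let $s,t\in\{0,1,2\}$ be the contributions of a cycle to $X(N_{j-1})$ and $X(M_j)$. The conditional variance of $Y_j$ is

$$
\Lambda_{j-1}\lambda_j\sum_{\text{cycles}}(s-t)^2\le2\Lambda_{j-1}\lambda_j\big(X(N_{j-1})+X(M_j)\big).
$$

Taking expectations and summing over $j$, we get

$$
\operatorname{Var}X\le2\sum_{i<j}\lambda_i\lambda_j\big(X(M_i)+X(M_j)\big)\le2\,\mathbb EX. \qquad ∎
$$

### 2.2. The main theorem

**Theorem 2.4.** *Let $d$ be a metric, and let $x\le1$ satisfy $x/k\in Q$. A randomized polynomial algorithm finds $k$ disjoint perfect matchings of expected total cost at most $\big(1+O(k^{-1/4})\big)\,dx$.*

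*Proof.* Take $k$ independent samples from Theorem 2.3. They form a layout. Independently, put each short edge $e$ in a set $G$ with probability $x_e$. Let $y_e$ be the number of items labelled $e$ if $e$ is long, and the indicator of $e\in G$ if $e$ is short. Then $\mathbb Ey=x$. We modify the layout and seat all its items on distinct edges, so that Theorem 2.1 applies.

*Step 1: long edges.* In each class $K=K(v,C)$, seat as many items with labels in $K$ as possible on distinct edges of $K$. The copy of the end $v$ receives the seat node $v$. The remaining $(y(K)-|K|)^+$ items are called *surplus* items.

The variable $y(K)$ has mean $\mu=x(K)\le|K|$, and its variance is at most $2\mu$ by Theorem 2.3(c). If $\mu\ge k/4$, the expected surplus is at most $\sqrt{2\mu}\le3\mu/\sqrt k$. Otherwise $|K|-\mu\ge k/4$ by (4), and the inequality $(z-t)^+\le z^2/(4t)$, valid for $t>0$, bounds the expected surplus by $2\mu/k$. So the total $w$-value $W$ of the labels of surplus items satisfies

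$$
\mathbb EW=O(D/\sqrt k). \tag{5}
$$

*Step 2: short edges.* Round every positive value of $w$ up to an integer power of two, leaving zero unchanged. Let $E_\omega$ be the set of short edges with rounded value $\omega$, and $U_\omega$ the set of their endnodes. Every $v\in U_\omega$ satisfies $r_v\le\omega\le2Rr_v$, so $\sum_\omega\omega|U_\omega|\le4R\sum_vr_v$.

For each nonempty $E_\omega$ in turn, apply Theorem 2.2 to the items labelled in $E_\omega$ and to the edges $G\cap E_\omega$, with $U=U_\omega$ and $L=3\omega$. Let $\Phi_\omega$ be the corresponding value of $\Phi$. At each node, the two degrees being compared are sums of independent indicators with the same mean, which is at most $k$. Thus $\mathbb E\Phi_\omega\le3\sqrt k|U_\omega|$, and by (3)

$$
\mathbb E\sum_\omega\omega\Phi_\omega=O(RD/\sqrt k). \tag{6}
$$

Seat each item of type (b) of Theorem 2.2 on its own edge. Only surplus items and patches remain unseated.

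*Step 3: spare edges.* Let $H$ consist of $G$ and the seats used in Step 1. For each cluster $C$, scan by nondecreasing $w$ the edges outside $H$ that meet $C$. Collect them in a set $S_C$ until the edges of $H\cup S_C$ have at least $k|C|$ ends in $C$. This is possible because $k\le n-1$. We claim that

$$
\mathbb E\sum_Cw(S_C)=O(RD/\sqrt k). \tag{7}
$$

Fix $\sigma\ge0$. Let $n_v(\sigma)$ count the edges of $E$ at $v$ with $w\le\sigma$. Let $x_v(\sigma)$ and $y_v(\sigma)$ be the sums of $x$ and $y$ over the edges at $v$ with $w>\sigma$. As $x\le 1$, we have $k-n_v(\sigma)\le x_v(\sigma)$.

Let $o_C(\sigma)$ count the ends in $C$ of surplus items whose labels have $w>\sigma$. Passing from a label to its seat preserves $w$ and the clusters of both ends. Therefore the edges of $H$ with $w>\sigma$ have $\sum_{v\in C}y_v(\sigma)-o_C(\sigma)$ ends in $C$. An edge with $w>\sigma$ enters $S_C$ only after all edges meeting $C$ with $w\le\sigma$ are present. So the number of such edges in $S_C$ is at most

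$$
o_C(\sigma)+\Big(\sum_{v\in C}\big(k-n_v(\sigma)-y_v(\sigma)\big)\Big)^+. \tag{8}
$$

We split the sum in (8) into two parts.

First, consider a node with $Rr_v>\sigma$. Its term is at most $|x_v(\sigma)-y_v(\sigma)|$, whose expectation is $O(\sqrt k)$. Indeed, $y_v(\sigma)$ is a sum of three variables of variance at most $2k$. The contribution of the short edges is a sum of independent indicators, and so is that of the long edges not loose at $v$. The contribution of the edges loose at $v$ is covered by Theorem 2.3(c).

Second, let $C'=\{v\in C:Rr_v\le\sigma\}$, and suppose that it is nonempty. Then it contains the ball of the centre $c$, so $|C'|\ge k/2$. For all $v\in C'$, the number $n_v(\sigma)$ has the same value

$$
|\{u: r_u\le\sigma,\ d(c_uc)\le\sigma\}|-1.
$$

If this value is at least $k$, the terms of $C'$ are nonpositive. Otherwise $x_v(\sigma)\ge1$ for all $v\in C'$, so $\mu=\sum_{v\in C'}x_v(\sigma)\ge k/2$. All ends counted in $\mu$ are loose. By Theorem 2.3(c), the expected positive part of the sum over $C'$ is at most $\sqrt{2\mu}\le2\mu/\sqrt k$.

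Integrating (8) over $\sigma$ and summing over the clusters gives

$$
\mathbb E\sum_Cw(S_C)\le2\,\mathbb EW+O(\sqrt k)\sum_vRr_v+\frac{4}{\sqrt k}\,wx.
$$

Now (7) follows from (3) and (5).

*Step 4: the remaining seats.* Let $S$ be the set of edges of $H\cup\bigcup_CS_C$ not yet used as seats. By Theorem 2.2(b), (6) and (7),

$$
\mathbb E\,w(S)=O(RD/\sqrt k). \tag{9}
$$

The layout has $k|C|$ ends in each cluster $C$, and every seated end has its position and seat node in the same cluster. Hence, in each cluster, $S$ has at least as many ends as the unseated items do. It follows that the clusters met by any $q$ unseated items contain at least $2q$ ends of $S$, and so meet at least $q$ edges of $S$.

By Hall's theorem, we can give the unseated items distinct seats in $S$ so that each item has a position $u$ in the same cluster as the corresponding seat node $a$. If its positions are $u,v$ and its seat is $ab$, its price is at most

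$$
d(uv)+2d(ua)+2d(ab)\le d(uv)+2r_u+8w(ab). \tag{10}
$$

*Step 5: the total price.* For an item with a long label, let $\delta$ be the sum, over its loose ends, of the values of $r$ at the node of the label and at the position. Let $\Delta$ be the sum of $\delta$ over these items. By Theorem 2.3(a), (b) and Definition 2.2,

$$
\mathbb E\Delta\le4\,wx/R=O(D/R). \tag{11}
$$

There are four kinds of items.

- An item seated in Step 1, with label $uv$ and seat $u'v$, has $d(uu')\le r_u+r_{u'}\le2w(uv)/R$. Its price is at most $d(uv)+\delta+4w(uv)/R$.
- A surplus item with label $e$ has length at most $d(e)+\delta$, and $r\le w(e)+\delta$ at both positions. By (10), its price on a seat $f\in S$ is at most $d(e)+3\delta+2w(e)+8w(f)$.
- The items seated in Step 2 have total price at most $d(G)$.
- By Theorem 2.2(c) and (10), the patches have total price at most $O(\sum_\omega\omega\Phi_\omega)$ plus eight times the $w$-value of their seats.

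So the total price is at most

$$
dy+3\Delta+4\,wy/R+2W+O\Big(\sum_\omega\omega\Phi_\omega\Big)+8w(S).
$$

By (3), (5), (6), (9) and (11), its expectation is at most $D+O(D/R+RD/\sqrt k)$. Since $R=k^{1/4}$, Theorem 2.1 completes the proof. ∎

## 3. Applications

In this section we return to the Disjoint Perfect Matchings Problem, first with a common metric and then with the more general costs allowed in [6].

### 3.1. Disjoint perfect matchings with a common metric

Give cost 1 to the edges of a $k$-regular graph and cost 2 to all other pairs. This is a metric, and $z_{IP}=kn/2$ exactly when the graph is $k$-edge-colourable. Thus the problem is NP-hard for each fixed $k\ge3$ [10], [12].

For $k=2$ the problem asks for a cover by even cycles, for which Manthey's results [13] give a constant factor. We know of no earlier approximation factor independent of $k$. The related works [5] and [8] maximize the size or weight of $k$ disjoint matchings that need not be perfect.

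The closest asymptotic results concern edge colouring. Suppose that $x$ is integral and $x/k\in Q$. Kahn's theorem [11] partitions the corresponding multigraph into $(1+o(1))k$ matchings. The Goldberg–Seymour theorem [3] gives $k+1$, as Vizing's theorem does for simple graphs. These matchings need not be perfect, and the theorems do not control the cost of completing them. In fact, for $k\ge4$ such a multigraph may fail to have even two disjoint perfect matchings [16].

By symmetry, (1) is equivalent to $\min\{dx: x/k\in Q,\ x\le1\}$, which is solvable in polynomial time [7]. Theorem 2.4 and Example 1.1 therefore give the following.

**Theorem 3.1.** *With a common metric cost, the Disjoint Perfect Matchings Problem has a randomized polynomial algorithm of expected ratio $1+O(k^{-1/4})$, where $k$ is part of the input. For each $k\ge2$, the worst-case integrality ratio of (1) lies between $1+1/(6k-3)$ and $1+O(k^{-1/4})$.*

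The exact order of the error remains open. For small $k$, Theorem 2.1 alone gives an explicit bound.

**Theorem 3.2.** *With a common metric cost, the problem has a deterministic polynomial 2-approximation for all $1\le k\le n-1$.*

*Proof.* Compute a minimum perfect matching $M$ and a minimum $k$-regular spanning simple subgraph $F$ (see [18]). Both $k\,d(M)$ and $d(F)$ are at most $z_{IP}$.

In $F$, identify the two endnodes of each edge of $M$, keeping loops. The resulting multigraph is $2k$-regular, so by Petersen's theorem it splits into $k$ spanning 2-regular subgraphs. We take these as the families of a layout, seating each item on its own edge of $F$.

For every $uv\in M$, each family has exactly two ends with seat nodes in $\{u,v\}$. Position one at $u$ and the other at $v$, so that at least one of them is at its seat node. The total price is at most $d(F)+k\,d(M)\le2z_{IP}$, and Theorem 2.1 applies. ∎

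### 3.2. Disjoint perfect matchings with other costs

Neither hypothesis on the costs can be removed.

**Theorem 3.3.**

a) *For every $k\ge3$ there is an instance with a common non-metric $\{0,1\}$ cost and $z_{LP}=0<z_{IP}$.*

b) *If each block has its own metric and $k$ is part of the input, it is NP-hard to decide whether $z_{IP}=0$, even when $z_{LP}=0$.*

*Proof.* For (a) we use Meredith's construction [14]. Add to the Petersen graph $k-3$ copies of one of its perfect matchings $M$. The six perfect matchings of the Petersen graph cover each edge twice, so the constant vector $1/k$ lies in the perfect matching polytope of this multigraph. Each perfect matching has 0 or 4 of the 10 edges outside $M$, so the multigraph is not $k$-edge-colourable.

Replace each node by a copy of $K_{k,k-1}$, attaching its $k$ edges to distinct nodes of the larger side. Every perfect matching of the new simple graph uses exactly one edge leaving each copy. Conversely, every old perfect matching can be extended uniformly at random inside the copies. Both properties are therefore preserved. Give cost 0 to the edges of this graph and cost 1 to all other pairs.

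For (b), let $G$ be a bridgeless cubic graph on a node set $U$. Deciding whether $G$ is 3-edge-colourable is NP-complete [10]. Create three blocks with $U_i=U$, and one block with $U_i=\{u,v\}$ for each nonadjacent pair $u,v$. Let $V$ consist of $U$ and $2k|U|$ new nodes. In block $i$, an edge costs 1 if it has exactly one endnode in $U_i$, and 0 otherwise. Each of these costs is a metric.

The sets $V\setminus U_i$ have pairwise disjoint perfect matchings that use no edge inside $U$. To find them, match the nodes of $U\setminus U_i$ to new nodes, using different new nodes for different blocks. Then, block by block, match the remaining new nodes along unused edges. Their number is even and at least $2k$, so Dirac's theorem applies.

In a solution of cost zero, each block with $U_i=\{u,v\}$ uses the edge $uv$. The first three blocks must then partition the edges of $G$. Hence $z_{IP}=0$ exactly when $G$ is 3-edge-colourable. On the other hand, the constant vector $1/3$ belongs to the perfect matching polytope of $G$ [4], so $z_{LP}=0$. ∎
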